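# Distribution-Free Convergence Rates and Lower Bounds for Optimal $L_2$–norm Empirical Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Amaral, Allaire and Willcox change a probability measure by placing probability weights on $n$ independent proposal samples, chosen to minimize the $L_2$–distance to the target distribution function. They prove $L_1$ convergence, with no rate, for proposals of bounded support. We prove a finite-sample bound for every proposal on $\mathbb R^d$ and every target absolutely continuous with respect to it, the distance being integrated against any probability measure. The bound depends on the two distributions only through the law of their density ratio $h$. The expected error is $O(B(1+\ln(n/B))^{d-1}/n)$ if $h\le B\le n$, and $O(n^{-1+1/p})$ if $\|h\|_p\le2$ with $1<p<\infty$. In the worst case over these classes on the unit cube, no probability weights on the samples do better, even in the $L_1$–norm. For an arbitrary law of $h$, the bound is worst-case sharp up to a factor $O(\ln\ln n)$. For $d\ge2$ and proposal densities bounded above and away from zero on the cube, we also find the worst-case $L_2$ rate over $\|h\|_p\le 2$, up to logarithms.

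**Keywords** change of measure · importance weight · convergence rate · discrepancy · vector balancing

## 1 Introduction

Suppose that statistics of a *target distribution* $\nu$ are required, while the available samples come from an unknown *proposal distribution* $\mu$. The density ratio $h=d\nu/d\mu$ then cannot be evaluated. Amaral et al. (2017) instead compute the probability weights whose weighted empirical distribution function is $L_2$–closest to that of the target. Their Theorem 1 states that the $L_1$ error tends to zero if $\mu$ has bounded support and $\nu\ll\mu$. Its proof compares the optimal weights with the Radon-Nikodym weights, so it cannot reveal a gain over ordinary importance sampling. This paper quantifies that gain. We begin with what is known.

The objective is the worst-case error of a kernel quadrature rule in a Sobolev space of mixed smoothness one. With signed weights and uniform samples, the least squares approach gives order $(\ln n)^d/n$ (Bach 2017, Kämmerer et al. 2021). The random convex hull approach gives probability weights for an arbitrary $\mu=\nu$ (Hayakawa 2026), but for this kernel its bound does not improve on $n^{-1/2}$. The closest result is that of Neumayer et al. (2026). They obtain $(\ln n)^d/n$ with probability weights on uniform samples in the periodic case; for a general measure they draw the nodes from a specially designed density. The thinning approach allows any distribution and makes the discrepancy between two samples polylogarithmic by discarding points (Smirnov and Vershynin 2025). Finally, when both nodes and weights are free, Ullrich (2026) places the error for the worst measure between $(\ln n)^{d-3/2}/n$ and $(\ln n)^{d-1/2}/n$ for $d\ge2$. That upper bound comes from Aistleitner et al. (2018).

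We prove three results, all for independent samples.

- Theorem 1 bounds the error for every pair $\nu\ll\mu$. For bounded $h$ the order is $(\ln n)^{d-1}/n$. The proposal may be singular or atomic, and $h$ may vanish or be discontinuous.
- Theorem 2 gives a lower bound in the $L_1$–norm for all probability weights on the samples. In the worst case over proposals it matches Theorem 1 for bounded and for $L_p$ ratios, $p>1$. For every other law of $h$ it matches up to $O(\ln\ln n)$.
- Theorem 3 treats $d\ge2$ and a fixed proposal density on the cube that is bounded above and away from zero. It determines the worst-case $L_2$ error over $\|h\|_p\le2$ up to logarithms. For $p=2$ the order is $n^{-d/(2d-1)}$.

The main new tool is Lemma 2, which balances Gaussian coefficients by uniformly small changes. It avoids the logarithmic oversampling in the earlier bounds for random nodes. Borrowed ingredients are credited where they are used.

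Section 2 fixes notation. Section 3 gives the dual form of the problem and the balancing lemmas. Section 4 proves the upper bounds, and Section 5 examines their sharpness. Section 6 gives applications, and Section 7 concludes.

## 2 Problem Statement

Let $\nu\ll\mu$ be Borel probability measures on $\mathbb R^d$, let $h=d\nu/d\mu$, and let $x^1,x^2,\dots$ be independent with law $\mu$. Inequalities between points are coordinatewise. Write $F_\nu(t)=\nu\{x\le t\}$ and

$$
F_w^n(t)=\frac1n\sum_{i=1}^n w_i\,\mathbb I(x^i\le t),\qquad \mathcal W_n=\Big\{w\in[0,\infty)^n:\sum_i w_i=n\Big\}.
$$

Fix a Borel probability measure $\rho$ on $\mathbb R^d$ and an exponent $2\le r<\infty$. The optimal weights $\hat w$ attain

$$
D_n(\nu)=\min_{w\in\mathcal W_n}\|F_w^n-F_\nu\|_{L_r(\rho)}. \tag{1}
$$

Clearly $D_n\le1$, and adding samples cannot increase $D_n$.

In the *standard setting*, $\mu$ is supported in $Q=[0,1]^d$, $\rho$ is Lebesgue measure on $Q$, and $r=2$. Then (1) is the quadratic program of Amaral et al. (2017), and $D_n$ dominates the $L_1$ error in their Theorem 1.

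Define the continuous nondecreasing function

$$
\psi(z)=\begin{cases}z,&0\le z\le1,\\ (1+\tfrac12\ln z)^{d-1},&z\ge1.\end{cases}
$$

Our rate is

$$
R_n=\frac1n\int_0^\infty\psi\big(n\,q(s)\big)\,ds,\qquad q(s)=\mu\{h>s\}. \tag{2}
$$

Note that $\int_0^\infty q=1$. Norms of $h$ are taken with respect to $\mu$, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line and depend only on the indicated parameters.

## 3 Dual Formulation and Balancing

This section restates (1) in terms of test functions (Section 3.1). It then constructs a linear correction (Section 3.2) and turns it into a bounded one (Section 3.3).

### 3.1 Dual Form of the Optimization Statement

Let $r'$ be the exponent conjugate to $r$, and put $f_g(x)=\int g(t)\mathbb I(x\le t)\,d\rho(t)$. The Hahn-Banach formula for the distance to a convex set gives

$$
D_n(\nu)=\sup_{\|g\|_{L_{r'}(\rho)}\le1}\Big(\int f_g\,d\nu-\max_{i\le n}f_g(x^i)\Big). \tag{3}
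$$

Here $|f_g|\le1$. By (3), $D_n$ of a mixture of targets is at most the corresponding average of the values of $D_n$. Since $L_{r'}(\rho)$ is separable, the suprema below are measurable.

### 3.2 A Linear Correction

For the rest of Section 3, the points $x^1,\dots,x^n\in\mathbb R^d$ are fixed and arbitrary. For $a\in\mathbb R^n$ write $S_a(t)=\sum_i a_i\mathbb I(x^i\le t)$.

The next proof factorizes $d-1$ coordinates and treats the last as time, following Nikolov (2017). The square root factorization is classical (see Fichtenberger et al. 2023). The recursion is a linear, deterministic relative of the self-balancing walk of Alweiss et al. (2021).

**Lemma 1** *For every $\tau>0$ there is a linear map $T:\mathbb R^n\to\mathbb R^n$ such that, for all $a$ and $t$,*

$$
|Ta|\le|a|,\qquad \|Ta\|_\infty\le\tau|a|,\qquad |S_{a-Ta}(t)|\le\frac{\psi(n)}{2\tau}|a|. \tag{4}
$$

*Proof* Let $b_j=4^{-j}\binom{2j}{j}$ for $j\ge0$ and $b_j=0$ for $j<0$. Since $\sum_j b_jz^j=(1-z)^{-1/2}$,

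$$
\mathbb I(k\le m)=\sum_{j=1}^n b_{m-j}b_{j-k}\qquad(1\le k\le n,\ 0\le m\le n).
$$

Also $b_j^2\le1/(2j+1)$, so $\sum_{j<n}b_j^2\le1+\frac12\ln n$.

In each coordinate $l<d$, apply this identity with $k$ the rank of $x_l^i$, ties broken arbitrarily, and $m=\#\{i:x_l^i\le t_l\}$. Taking tensor products and rescaling gives vectors $v_i$ and $\zeta_t$ with

$$
\prod_{l<d}\mathbb I(x_l^i\le t_l)=\langle\zeta_t,v_i\rangle,\qquad |v_i|\le1,\qquad|\zeta_t|\le\psi(n).
$$

For $d=1$ take $v_i=\zeta_t=1$. Relabel the points so that $x_d^1\le\dots\le x_d^n$.

Given $a$, set $W_0=0$ and define $y_i,W_i$ by

$$
y_i=\tau^2\langle W_{i-1}+W_i,v_i\rangle,\qquad W_i=W_{i-1}+(a_i-y_i)v_i.
$$

Substitution gives $(1+\tau^2|v_i|^2)y_i=\tau^2(2\langle W_{i-1},v_i\rangle+a_i|v_i|^2)$. Thus $Ta=y$ is well defined and linear. Moreover,

$$
\tau^2\big(|W_i|^2-|W_{i-1}|^2\big)=(a_i-y_i)y_i\le a_i^2/4.
$$

Summing over all $i$ gives $|y|^2\le\langle a,y\rangle$, hence $|y|\le|a|$. Summing over $i\le m$ gives $|W_m|\le|a|/(2\tau)$, hence $|y_i|\le\tau|a|$. Finally, $S_{a-y}(t)=\langle\zeta_t,W_m\rangle$ with $m=\#\{i:x_d^i\le t_d\}$. □

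### 3.3 A Bounded Correction

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. We recall two facts about an $L$-Lipschitz function $G$ with $\mathbb EG(\xi)=0$. They are Gaussian concentration (Ledoux 2001) and the Maurey-Pisier inequality (Pisier 1986):

$$
\mathbb P(|G(\xi)|\ge s)\le2e^{-s^2/(2L^2)},\qquad
\big(\mathbb E|G(\xi)|^r\big)^{1/r}\le\frac\pi2\sqrt r\,\big(\mathbb E|\nabla G(\xi)|^r\big)^{1/r}. \tag{5}
$$

Each entry of $T\xi$ is typically of size at most $\tau$, but a union bound over the entries would lose a factor $\sqrt{\ln n}$. We therefore clip the entries and pass the excess through further corrections.

**Lemma 2** *For every $\theta>0$ and $r\ge2$ there is a measurable map $c:\mathbb R^n\to[-\theta,\theta]^n$ such that, for all $t$,*

$$
\big(\mathbb E|S_{\xi-c(\xi)}(t)|^r\big)^{1/r}\le 6r\,\psi(n)/\theta.
$$

*Proof* For $k\ge1$ put $\theta_k=2^{-k}\theta$ and $\tau_k=4^{-k}\theta/\sqrt r$. Let $T_k$ be the map of Lemma 1 for $\tau_k$. Starting from $a^0=\xi$, define

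$$
y^k=T_ka^{k-1},\qquad c_i^k=\max\{-\theta_k,\min\{y_i^k,\theta_k\}\},\qquad a^k=y^k-c^k.
$$

The map $y^k\mapsto a^k$ is odd and 1-Lipschitz. By (4) and induction, $a^k$ is an odd 1-Lipschitz function of $\xi$, and each $y_i^k$ is an odd $\tau_k$-Lipschitz function of $\xi$. In particular, all of them have mean zero.

We have $a^k=0$ as soon as $\tau_k|\xi|\le\theta_k$, so the following sums are finite for each $\xi$. The vector $c=\sum_kc^k$ lies in $[-\theta,\theta]^n$, and telescoping gives

$$
\xi-c=\sum_{k\ge1}(a^{k-1}-T_ka^{k-1}). \tag{6}
$$

Fix $z\in\mathbb R^n$ and $k\ge1$, and let $G=\langle z,a^k\rangle$. If $|y_i^k|<\theta_k$ at some $\xi$, then $a_i^k$ vanishes in a neighborhood of that $\xi$. Since $a^k$ is 1-Lipschitz, it follows that almost everywhere

$$
|\nabla G|^2\le\sum_i z_i^2\,\mathbb I(|y_i^k|\ge\theta_k).
$$

By (5), each event in this sum has probability at most $2e^{-r4^k/2}$. The triangle inequality in $L_{r/2}$ and the second part of (5) give

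$$
\big(\mathbb E|\langle z,a^k\rangle|^r\big)^{1/r}\le\frac\pi2\sqrt r\,\delta_k|z|,\qquad\delta_k=\sqrt2\,e^{-4^k/2}. \tag{7}
$$

This also holds for $k=0$ with $\delta_0=1$.

By (4), $a\mapsto S_{a-T_ka}(t)$ is a deterministic linear functional of norm at most $\psi(n)/(2\tau_k)$. Applying (7) to each term of (6) yields

$$
\big(\mathbb E|S_{\xi-c}(t)|^r\big)^{1/r}\le\frac{\pi r\psi(n)}{4\theta}\sum_{k\ge1}4^k\delta_{k-1}.
$$

The sum is $4+16\sqrt2e^{-2}+64\sqrt2e^{-8}+\dots<7.1$, which proves the claim. □

## 4 Convergence

We first treat the case $\nu=\mu$ and then decompose a general target along the level sets of $h$. The first step uses symmetrization with an offset, in the spirit of Liang et al. (2015). It also uses the contraction argument of Meir and Zhang (2003), which we include.

**Proposition 1** *For all $\mu,\rho$, $r\ge2$ and $n\ge1$, we have $\mathbb ED_n(\mu)\le170\,r\,\psi(n)/n$.*

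*Proof* Let $\mathcal U=\{f_g-b:\|g\|_{L_{r'}(\rho)}\le1,\ |b|\le1\}$. By (3), $D_n(\mu)$ is the supremum of $\int u\,d\mu$ over those $u\in\mathcal U$ that are nonpositive at every sample.

Put $\phi(z)=z+|z|/2$. Then $\phi(z)-|z|/2=z$ for all $z$, and $\phi(z)+|z|/2=0$ for $z\le0$. Writing $u_i=u(x^i)$, we obtain

$$
D_n(\mu)\le\sup_{u\in\mathcal U}\Big[\int\big(\phi(u)-\tfrac12|u|\big)d\mu-\frac1n\sum_i\big(\phi(u_i)+\tfrac12|u_i|\big)\Big].
$$

Let $\tilde u_i$ denote the values of $u$ at an independent copy of the sample. By Jensen's inequality,

$$
\mathbb ED_n(\mu)\le\frac1n\,\mathbb E\sup_u\sum_i\big[\phi(\tilde u_i)-\phi(u_i)-\tfrac12|\tilde u_i|-\tfrac12|u_i|\big].
$$

Exchanging a sample with its copy preserves the joint law and changes only the sign of $\phi(\tilde u_i)-\phi(u_i)$. We may therefore insert independent uniform signs $\varepsilon_i$ and split the supremum:

$$
\mathbb ED_n(\mu)\le\frac2n\,\mathbb E\sup_u\sum_i\big[\varepsilon_i\phi(u_i)-\tfrac12|u_i|\big]. \tag{8}
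$$

The function $\phi$ is $\frac32$-Lipschitz. So for any bounded $A:\mathcal U\to\mathbb R$,

$$
\begin{aligned}
\sup_u[A(u)+\phi(u_i)]+\sup_u[A(u)-\phi(u_i)]
&\le\sup_{u,u'}\big[A(u)+A(u')+\tfrac32|u_i-u_i'|\big]\\
&=\sup_u[A(u)+\tfrac32u_i]+\sup_u[A(u)-\tfrac32u_i].
\end{aligned}
$$

Applying this one index at a time replaces $\phi(u_i)$ by $\frac32u_i$ in (8).

Let $\kappa=\sqrt{2/\pi}$ and $\theta=\kappa/3$. Realize $\varepsilon_i$ as the sign of $\xi_i$, with $\xi$ independent of the sample. Since $\mathbb E[\xi\mid\varepsilon]=\kappa\varepsilon$, Jensen's inequality gives

$$
\mathbb ED_n(\mu)\le\frac3{\kappa n}\,\mathbb E\sup_u\sum_i\big[\xi_iu_i-\theta|u_i|\big].
$$

Condition on the sample and take $c=c(\xi)$ from Lemma 2. Because $\theta|u_i|\ge c_iu_i$, the supremum is at most

$$
\sup_u\sum_i(\xi_i-c_i)u_i=\|S_{\xi-c}\|_{L_r(\rho)}+\Big|\sum_i(\xi_i-c_i)\Big|.
$$

The last sum equals $S_{\xi-c}(t)$ for any $t$ above all the samples. By Lemma 2, Jensen's inequality and Fubini's theorem, each of the two terms has conditional expectation at most $6r\psi(n)/\theta$. Thus $\mathbb ED_n(\mu)\le54\pi r\psi(n)/n$, and $54\pi<170$. □

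**Theorem 1** *Let $\nu\ll\mu$ and $\rho$ be any Borel probability measures on $\mathbb R^d$, and let $2\le r<\infty$. For all integers $n,k\ge1$,*

$$
\mathbb ED_n(\nu)\le350\,rR_n,\qquad\mathbb P\big(D_n(\nu)>1400\,rkR_n\big)\le2^{-k}. \tag{9}
$$

*Moreover $R_n\to0$. Almost surely, $D_n(\nu)\to0$ and $D_n(\nu)=O(R_n\ln\ln n)$.*

*Proof* When $q(s)>0$, let $\mu_s$ be $\mu$ conditioned on $\{h>s\}$. Then $\nu=\int_0^\infty q(s)\mu_s\,ds$, so (3) gives

$$
D_n(\nu)\le\int_0^\infty q(s)D_n(\mu_s)\,ds. \tag{10}
$$

Fix $s$ and write $q=q(s)$. If $nq<1$, then $qD_n(\mu_s)\le q=\psi(nq)/n$.

If $nq\ge1$, put $M=\lceil nq/2\rceil\le nq$. By Chebyshev's inequality, fewer than $M$ samples fall in $\{h>s\}$ with probability at most $4/(nq)$. Conditionally on the complementary event, the first $M$ such samples are independent with law $\mu_s$. Proposition 1 gives

$$
q\,\mathbb ED_n(\mu_s)\le\frac4n+\frac{170rq\,\psi(M)}M\le\frac{350r\,\psi(nq)}n.
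$$

Integrating in (10) proves the first bound in (9).

For $k\le n$, form $k$ disjoint batches of $m=\lfloor n/k\rfloor\ge n/(2k)$ samples. Since $nR_n$ is nondecreasing in $n$, we have $R_m\le2kR_n$. By Markov's inequality, each batch has optimal error above $1400rkR_n$ with probability at most $1/2$. The batches are independent, and $D_n$ is at most the smallest of their errors. This proves the second bound for $k\le n$. For $k>n$ it is trivial, because $nR_n\ge R_1=1$.

Since $\psi(z)\le C_dz$ and $\psi(z)/z\to0$ as $z\to\infty$, dominated convergence gives $R_n\to0$. The sequence $D_n$ is nonincreasing with mean tending to zero, so it tends to zero almost surely.

Finally, apply the Borel-Cantelli lemma to (9) with $n=2^j$ and $k=\lceil2\log_2j\rceil$, $j\ge2$. For $2^j\le n<2^{j+1}$, use $D_n\le D_{2^j}$ and $R_{2^j}\le2R_n$. □

**Corollary 1** *In the setting of Theorem 1:*

*(a) If $h\le B$, then*

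$$
\mathbb ED_n(\nu)\le350\,rB\,\frac{(1+\frac12\ln n)^{d-1}}n.
$$

*If also $B\le n$, then $\mathbb ED_n(\nu)\le C_d\,rB\,\psi(n/B)/n$.*

*(b) If $h\in L_p(\mu)$ with $1<p<\infty$, then $\mathbb ED_n(\nu)\le C_{d,p}\,r\|h\|_p\,n^{-1+1/p}$.*

*Proof* In (a), $q$ vanishes on $[B,\infty)$, and $q\le1$ gives the first bound. For the second, use $q(s)\le1/s$ and $\psi(yz)\le\psi(y)\psi(z)$ for $y,z\ge1$. These give $nR_n\le B\psi(n/B)\int_0^1\psi(1/y)\,dy$.

In (b), $q(s)\le(\|h\|_p/s)^p$ gives $nR_n\le n^{1/p}\|h\|_p\int_0^\infty\psi(y^{-p})\,dy$. Both integrals are finite. □

**Corollary 2** *Let $r=2$, and let $\tilde w$ solve (1) with $F_\nu$ replaced by the empirical distribution function $F_\nu^m$ of $m$ independent target samples. Then*

$$
\mathbb E\|F^n_{\tilde w}-F_\nu\|_{L_2(\rho)}\le700R_n+\frac1{2\sqrt m}.
$$

*Proof* Projection onto a closed convex subset of a Hilbert space is 1-Lipschitz. Hence $\|F_{\tilde w}^n-F_{\hat w}^n\|\le\|F_\nu^m-F_\nu\|$. The right side has second moment at most $1/(4m)$, and Theorem 1 completes the proof. □

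## 5 Limits of the Optimization Statement

This section works in the standard setting. We first take the worst case over proposals, and then fix a regular proposal.

### 5.1 Arbitrary Proposals

We need points at which a missing mass cannot be compensated by the others. Two published results are used to find them.

- For bounded measurable $\Phi:Q\to\mathbb R^M$, the zonoid $\{\int g\Phi:\|g\|_\infty\le1\}$ has volume $\frac{2^M}{M!}\int_{Q^M}|\det(\Phi(t^1),\dots,\Phi(t^M))|\,dt$ (Vitale 1991).
- A convex body $K\subset\mathbb R^M$ with $\operatorname{vol}(K/6)\ge1$ has a coordinate projection containing at least $\operatorname{vol}(K/6)$ unit cells of the projected integer lattice (Vershynin 2005).

**Lemma 3** *For every $k\ge1$ there are $z^1,\dots,z^k\in Q$ such that, for all $a\in\mathbb R^k$,*

$$
\Big\|\sum_ja_j\mathbb I(z^j\le\cdot)\Big\|_{L_1(Q)}\ge c_d\frac{\psi(k)}k\sum_j|a_j|. \tag{11}
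$$

*Proof* For $Z=(z^1,\dots,z^M)\in Q^M$, let

$$
K_Z=\{(f_g(z^j))_{j\le M}:\|g\|_\infty\le1\}.
$$

This set is compact, convex and symmetric. Its support function is $a\mapsto\|S_a\|_{L_1(Q)}$, with $S_a$ formed from the points of $Z$.

*Upper bound on the volume.* Let $\Gamma$ be the Gram matrix of the functions $\mathbb I(z^j\le\cdot)$ in $L_2(Q)$, with eigenvalues $\lambda_j$. Take $T$ from Lemma 1 and $s>0$. If $a$ is a unit eigenvector with eigenvalue $\lambda$ and $b=\langle Ta,a\rangle$, then

$$
\|S_{a-Ta}\|_2^2+s|Ta|^2\ge\lambda(1-b)^2+sb^2\ge\frac{s\lambda}{s+\lambda}.
$$

Sum over an orthonormal eigenbasis. By (4), each row of $T$ has norm at most $\tau$, and each functional $a\mapsto S_{a-Ta}(t)$ has norm at most $\psi(M)/(2\tau)$. Therefore

$$
\sum_j\frac{s\lambda_j}{s+\lambda_j}\le\inf_{\tau>0}\Big(\frac{\psi(M)^2}{4\tau^2}+sM\tau^2\Big)=\psi(M)\sqrt{sM}.
$$

Divide by $s^2$ and integrate over $s\ge s_0=\psi(M)^2/M$. This gives $\sum_j\ln(1+\lambda_j/s_0)\le2M$, so $\det\Gamma\le(e^2s_0)^M$. The set $K_Z$ lies in the image under $\Gamma^{1/2}$ of the Euclidean unit ball, and that ball has volume at most $(2\pi e/M)^{M/2}$. Hence, for all $M$ and $Z$,

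$$
\operatorname{vol}K_Z\le(12\psi(M)/M)^M. \tag{12}
$$

*Lower bound on the volume.* For $\mathbf k\in\{1,2,\dots\}^d$ put

$$
\varphi_{\mathbf k}(x)=\prod_l\sqrt2\sin(\pi k_lx_l),\quad
\gamma_{\mathbf k}(t)=\prod_l\big(-\sqrt2\cos(\pi k_lt_l)\big),\quad
\sigma_{\mathbf k}=\prod_l\frac1{\pi k_l}.
$$

The $\varphi_{\mathbf k}$ are orthonormal, and $f_{\gamma_{\mathbf k}}=\sigma_{\mathbf k}\varphi_{\mathbf k}$. The number of indices with $\prod_lk_l\le N$ has order $N(1+\ln N)^{d-1}$. We can therefore select $M$ indices with $\sigma_{\mathbf k}\ge c_d\psi(M)/M$.

Andréief's identity states that $\int\det[p_i(t^j)]\det[q_i(t^j)]\,dt=M!\det[\int p_iq_j]$. Applying it in $t$ and then in $Z$, with $\mathbf k$ running over the selected indices, gives

$$
\iint\det[\mathbb I(z^i\le t^j)]\,\det[\gamma_{\mathbf k}(t^j)]\,\det[\varphi_{\mathbf k}(z^i)]\,dt\,dZ=(M!)^2\prod_{\mathbf k}\sigma_{\mathbf k}.
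$$

By Hadamard's inequality, each of the last two determinants is at most $(2^dM)^{M/2}$ in modulus. The zonoid formula and $M!\ge(M/e)^M$ now give

$$
\int\operatorname{vol}K_Z\,dZ\ge(2^{1-d}/e)^M\prod_{\mathbf k}\sigma_{\mathbf k}.
$$

Thus some $Z$ has $\operatorname{vol}K_Z\ge(c_1\psi(M)/M)^M$, where $c_1>0$ depends only on $d$.

*Selection of the points.* For this $Z$, put $\delta=c_1\psi(M)/(6eM)$. By Vershynin's theorem, there is a subfamily $Z'$ of $m\ge1$ points such that $\delta^{-1}K_{Z'}$ contains at least $e^M$ unit cells. By (12),

$$
e^M\le\Big(\frac{12\psi(m)}{m\delta}\Big)^m\le\Big(\frac{72eM}{c_1m}\Big)^m.
$$

Since $y\ln(C/y)\to0$ as $y\to0$, this forces $m\ge c_2M$, with $c_2\in(0,1]$ depending only on $d$.

The set $K_{Z'}$ contains a translate of $[-\delta/2,\delta/2]^m$. By symmetry and convexity it contains that cube itself. Its support function is therefore at least $\frac\delta2\sum_j|a_j|$. Take $M=\lceil k/c_2\rceil$ and keep $k$ points of $Z'$. □

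Every possible law of $h$ is the law of $h^*(U)$, where $U$ is uniform on $(0,1)$ and $h^*\ge0$ is nonincreasing with integral one. Define

$$
\underline R_n=\max_{1/n\le v\le1}\frac{\psi(nv)}{nv}\int_0^vh^*.
$$

**Theorem 2** *For every such $h^*$ and every $n$, there is a pair $\nu\ll\mu$ on $Q$, depending on $n$, with the following properties. The proposal has a positive density on $Q$, the ratio $h$ has the law of $h^*(U)$ under $\mu$, and*

$$
\mathbb E\min_{w\in\mathcal W_n}\|F_w^n-F_\nu\|_{L_1(Q)}\ge c_d\,\underline R_n\ge\frac{c_d\,R_n}{1+\ln\psi(n)}. \tag{13}
$$

*Proof* Let $v$ attain the maximum and put $M=\lceil2nv\rceil$, so that $M+1\le4nv$. Take $z^0,\dots,z^M$ from Lemma 3. They are distinct by (11). For small $\eta>0$, choose disjoint cubes $Q_j\subset Q$ of side $\eta$ with $z^j\in Q_j$.

Split $(0,v]$ into equal intervals $I_1,\dots,I_M$, and let $I_0=(v,1)$. When $U\in I_j$, generate $X\in Q_j$ by mapping $I_j$ affinely onto the first side of $Q_j$ and drawing the other coordinates uniformly. Let $\mu$ be the law of $X$. Since $X$ determines $U$, we may set $h(X)=h^*(U)$.

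Moving all mass in each $Q_j$ to $z^j$ changes $F_\nu$ and $F_w^n$ by at most $d\eta$ each in $L_1(Q)$. So (11) gives, for every $w\in\mathcal W_n$,

$$
\|F_w^n-F_\nu\|_{L_1(Q)}\ge c_d\frac{\psi(nv)}{4nv}\sum_{j=1}^M\nu(Q_j)\,\mathbb I(Q_j\text{ contains no sample})-2d\eta.
$$

For $j\ge1$ we have $\mu(Q_j)\le1/(2n)$, so $Q_j$ contains no sample with probability at least $1/2$. The sum thus has mean at least $\frac12\int_0^vh^*$.

To make the density positive, mix $\mu$ with a fraction $\eta/n$ of the uniform law on the rest of $Q$, and give $h$ the same law there. The old and new samples can be coupled to agree with probability at least $1-\eta$, and $F_\nu$ changes by at most $\eta$. The expected error therefore changes by at most $2\eta$. Taking $\eta$ small proves the first inequality.

For the second, Fubini's theorem gives $R_n=\int_0^1h^*(y)\psi'(ny)\,dy$. The part over $(0,1/n)$ equals $\int_0^{1/n}h^*\le\underline R_n$. For $y\ge1/n$,

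$$
h^*(y)\le\frac1y\int_0^yh^*\le\frac{n\underline R_n}{\psi(ny)}.
$$

The remaining part is therefore at most $\underline R_n\ln\psi(n)$. □

**Corollary 3** *In the standard setting, the supremum of $\mathbb ED_n(\nu)$ over pairs $(\mu,\nu)$ has order*

$$
\frac{B\,\psi(n/B)}n\ \text{ on the class }h\le B,\qquad n^{-1+1/p}\ \text{ on the class }\|h\|_p\le2,
$$

*for $1\le B\le n$ and $1<p<\infty$. The constants depend only on $d$ and, in the second case, $p$. The same holds for $\mathbb E\|F_{\hat w}^n-F_\nu\|_{L_1(Q)}$.*

*Proof* Corollary 1 gives the upper bounds. For the first lower bound, apply Theorem 2 to $h^*=B\,\mathbb I_{(0,1/B]}$ and bound $\underline R_n$ using $v=1/B$. For the second, use $h^*=n^{1/p}\mathbb I_{(0,1/n]}+1-n^{1/p-1}$ and $v=1/n$. □

### 5.2 Regular Proposals

The proposals in Theorem 2 are nearly atomic. For a regular proposal, nearby samples can stand in for missing ones, and the exponent for $L_p$ ratios improves.

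**Theorem 3** *In the standard setting, let $d\ge2$, let $1\le p<\infty$, and let $\mu$ have a density on $Q$ with values in $[1/\Lambda,\Lambda]$. Put*

$$
\alpha=1-\frac1p+\min\Big\{\frac1{2d},\ \frac1{(2d-1)p}\Big\}.
$$

*There are $c,C>0$, depending only on $d,p,\Lambda$, such that for $n\ge2$*

$$
c\,n^{-\alpha}\le\sup_{\nu:\ \|h\|_p\le2}\mathbb ED_n(\nu)\le C\,n^{-\alpha}(\ln n)^{d-1}.
$$

*Proof* The minimum in $\alpha$ changes branch at $p_0=2d/(2d-1)$, the exponent conjugate to $2d$.

*Upper bound.* Let $V$ be the supremum of the volumes of closed axis-parallel boxes in $Q$ that contain no sample. Almost surely $V<1$. A box of volume above $v+2d/n$ contains a box of volume above $v$ with vertices in $n^{-1}\mathbb Z^d$. Hence

$$
\mathbb P(V>v+2d/n)\le(n+1)^{2d}e^{-nv/\Lambda},
$$

and so $\mathbb EV\le C\ln n/n$.

Fix $g$ with $\|g\|_2\le1$, and put $u=f_g-\max_if_g(x^i)$. Let $G_l(t_l)$ be the integral of $|g|$ over all coordinates except the $l$th. Then $\|G_l\|_2\le1$ and

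$$
|f_g(x)-f_g(y)|\le\sum_l\Big|\int_{x_l}^{y_l}G_l\Big|. \tag{14}
$$

Let $V<v\le1$. Every $x\in Q$ lies in a cube of volume $v$ inside $Q$, and this cube contains a sample. By (14) and the Cauchy-Schwarz inequality, $u(x)\le dv^{1/(2d)}$.

Next let $m_l$ be one plus the uncentered Hardy-Littlewood maximal function of $G_l$, so that $\|m_l\|_2\le C$. Put $\omega=(v\prod_lm_l(x_l))^{1/d}$. If $\omega\le1$, then $x$ lies in a box inside $Q$ with sides $\omega/m_l(x_l)$. This box has volume $v$ and so contains a sample, and (14) gives $u(x)\le d\omega$. If $\omega>1$, the same bound follows from $u\le2$.

Letting $v\downarrow V$, we have shown

$$
\|u_+\|_\infty\le dV^{1/(2d)},\qquad\|u_+\|_{2d}\le CV^{1/d}.
$$

For $p\le p_0$ the conjugate exponent satisfies $p'\ge2d$. Interpolation gives $\|u_+\|_{p'}\le CV^{1/(2d)+1/p'}$. By (3) and the inequalities of Hölder and Jensen,

$$
\mathbb ED_n(\nu)\le C\|h\|_p(\ln n/n)^{1-1/p+1/(2d)}\qquad(p\le p_0). \tag{15}
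$$

For $p>p_0$, split $h=h\mathbb I(h\le B)+h\mathbb I(h>B)$, and write $\nu$ as the mixture of the two normalized parts. Apply Corollary 1(a) to the first part and (15) with exponent $p_0$ to the second. Since $\|h\mathbb I(h>B)\|_{p_0}\le CB^{1-p/p_0}$,

$$
\mathbb ED_n(\nu)\le CB\,\psi(n)/n+CB^{1-p/p_0}(\ln n/n)^{1/d}.
$$

The choice $B=n^{(1-1/d)p_0/p}=n^{1-\alpha}$ completes the upper bound.

*Lower bound.* By monotonicity in $n$, we may assume that $n$ is large. Put $b=1/(6\Lambda)$ and $E'=Q\setminus[0,2b]^d$, so that $\mu(E')\ge2/3$. For a box $E\subset[0,b]^d$, define a target by

$$
h=\tfrac12\mu(E)^{-1/p}\,\mathbb I_E+c'\,\mathbb I_{E'},
$$

where $c'\in[0,3/2]$ makes the total mass one. Then $\|h\|_p\le2$ and $\nu(E)=\frac12\mu(E)^{1-1/p}$.

For small $\epsilon>0$, let

$$
\chi(z)=\min\{1,(2-z/b)_+\},\qquad\phi(z)=\min\{\epsilon,(z-\epsilon^2)_+/\epsilon\}.
$$

Note that $\|\phi'\|_2=1$. Given a Lipschitz function $\beta:[0,1]\to[0,\epsilon]$ with $\|\beta'\|_2\le1$, set

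$$
f(x)=\Big(\beta(x_d)-\sum_{l<d}\phi(x_l)\Big)\prod_{l\le d}\chi(x_l).
$$

This is a sum of products of univariate Lipschitz functions vanishing at 1. Thus $f=f_g$ with $g=(-1)^d\partial_1\cdots\partial_df$, and $\|g\|_2\le C$.

The function $f$ vanishes on $E'$. It is nonpositive outside the tube $[0,2\epsilon^2]^{d-1}\times[0,1]$. Let $Y$ be the set of last coordinates of the samples in this tube. If $\beta$ vanishes on $Y$, then $f\le0$ at every sample, and (3) gives

$$
D_n(\nu)\ge c\int_Ef\,d\nu. \tag{16}
$$

We also use that a fixed box of volume at most $2^d/n$ contains no sample with probability at least $(1-2^d\Lambda/n)^n\ge c$.

For $p\le p_0$, take $\epsilon=n^{-1/(2d)}$, $E=[0,\epsilon^2]^d$ and $\beta=\epsilon-\phi$. Then $f=\epsilon$ on $E$, and $\beta$ vanishes on $Y$ whenever $[0,2\epsilon^2]^d$ contains no sample. By (16), $\mathbb ED_n(\nu)\ge c\epsilon\nu(E)\ge cn^{-\alpha}$.

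For $p>p_0$, take

$$
\epsilon=n^{-1/(2d-1)},\qquad E=[0,\epsilon^2]^{d-1}\times[0,b],\qquad\beta(z)=\min\{\epsilon,\operatorname{dist}(z,Y)\}.
$$

Now (16) always applies. For $x\in E$ we have $f(x)=\beta(x_d)\ge0$. This value equals $\epsilon$ if the part of the tube within $\epsilon$ of height $x_d$ contains no sample, and that part has volume at most $2^d/n$. Hence

$$
\mathbb ED_n(\nu)\ge c\epsilon\nu(E)\ge c\,\epsilon^{1+(2d-2)(1-1/p)}=cn^{-\alpha}.\qquad\square
$$

## 6 Applications

### 6.1 Importance Sampling

Amaral et al. (2017, Section 6.2) test their weights on two Gaussian distributions with equal covariance and different means. Their convergence theorem does not cover this example, since the support is unbounded. Here $h$ is lognormal and lies in every $L_p(\mu)$ with $p<\infty$. If the objective is integrated against any probability measure $\rho$, Corollary 1(b) gives $\mathbb ED_n=O(n^{-1+\epsilon})$ for every $\epsilon>0$. When the target is known only through $m$ samples, Corollary 2 adds $1/(2\sqrt m)$.

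Theorem 3 shows what the constraints on the weights cost. For a uniform proposal and $\|h\|_2\le2$, unconstrained real weights reach order $1/n$ up to logarithms with high probability (Bach 2017). For $d\ge2$, the worst-case expected error of probability weights is at least $cn^{-d/(2d-1)}$.

### 6.2 Discrepancy for Arbitrary Measures

By Proposition 1, every probability measure on $Q$ admits a rule with $n$ nodes and probability weights whose $L_r$–discrepancy is at most $170r(1+\frac12\ln n)^{d-1}/n$, for $2\le r<\infty$. For weighted rules, this lowers the upper exponent in Ullrich (2026, Theorem 1.3) from $d-\frac12$ to $d-1$, and independent nodes suffice. Theorem 2 concerns weights on the samples, so it gives no lower bound for freely placed nodes.

## 7 Conclusion

The consistency theorem of Amaral et al. (2017) extends to the finite-sample bound (9), valid for every absolutely continuous pair. In the worst case over proposals on the cube, the bound has the exact order for bounded density ratios and for $L_p$ ratios with $p>1$. On these classes, changing the objective to the $L_1$–norm cannot improve the order, and neither can knowledge of the proposal. Two gaps remain: the factor $O(\ln\ln n)$ in (13) for a general law of $h$, and the logarithmic factor in Theorem 3.
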